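# Greedy Model Averaging in Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how many times a list of $M$ regression models must be read in order to average them well, when only a few of them fit in memory. The greedy model averaging (GMA) algorithm of Dai and Zhang reads the list once per stage. It needs two passes to compete with the best single model, and after $p$ passes its regret against the convex hull can be of order $1/p$. We show that one pass with two stored models already gives the optimal $O(\ln M/n)$ deviation bound against the best single model. Against a general mixture, the regret contains a multiple $\nu$ of the variance of the mixture. For one pass there is a sharp threshold at $\nu=1/2$: above it the number of stored models need not depend on $M$, and below it the memory must be linear in $M$. For $p$ passes the optimal $\nu$ is of order $1/p^2$. A new greedy procedure attains this order while storing a number of models that depends only on $p$.

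## 1 Introduction

This paper studies model combination when the candidates are too numerous to be held at once. They may be checkpoints or the results of a parameter search, which are examined in turn and must be reloaded or recomputed if they are needed again. The number of passes over the candidates is then a main cost of combining them.

We work in the fixed design setting of [6]. We observe
$$y=g+\xi\in\mathbb R^n,\qquad \xi\sim N(0,\sigma^2I),$$
and the models $f_1,\dots,f_M\in\mathbb R^n$ are fixed and possibly mis-specified. For a probability vector $w$, write
$$f_w=\sum_jw_jf_j,\qquad V(w)=\sum_jw_j\|f_j-f_w\|^2 .$$
We seek an average $\hat f=f_{\hat w}$ which, with large probability, satisfies
$$\frac1n\|\hat f-g\|^2\le\frac1n\|f_w-g\|^2+\frac\nu nV(w)+\varepsilon\qquad\text{for all }w,\tag{1}$$
with a small remainder $\varepsilon$. Taking $\nu=1$ amounts to competing with the best single model, where the optimal remainder has order $\sigma^2\ln M/n$. Taking $\nu=0$ amounts to competing with the convex hull. Theorem 3 of [6] covers the values in between as the number of stages tends to infinity. Our question is how many passes each value of $\nu$ requires.

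For $\nu=1$, the STAR algorithm [2] and GMA first find the least squares model and then scan the list again to find a partner for it. Two models are necessary in the output [8], and it is natural to suspect that the second scan is necessary too. Sequential methods such as [10] make one pass over the observations, but they keep all $M$ models. The greedy soup of [16] scans models that have already been sorted, and comes with no bound of the form (1).

For small $\nu$, greedy methods [11, 4, 5] have an optimization error of order $1/p$ after $p$ passes. Smoothing [13] gives order $(\ln M)/p^2$ for bounded models, and later methods [3] improve the exponent of $p$ at the price of further powers of $\ln M$. These accelerated bounds become empty when $p$ is fixed and $M$ grows. To our knowledge, $1/p$ is the best previous order that is free of both $M$ and $n$. The closest work on a single pass concerns minimum enclosing balls [17, 1], where there is no noise and all points have equal standing.

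We show that one pass suffices for $\nu=1$, that the one-pass threshold is exactly $1/2$, and that small $\nu$ requires $\Theta(1/\sqrt\nu)$ passes.

## 2 Model Averaging in Few Passes

A procedure knows $y$ and reads the models in the order $1,\dots,M$ in each pass. In the upper bounds we count the models it stores, besides the one being read.

In the lower bounds we allow more. A *procedure with $S\ge1$ bits* has unlimited computation and free random numbers, but carries only $S$ bits about the list from one model to the next. It may put weight on any model, stored or not. The letters $c$ and $C$ denote positive absolute constants.

Keeping the two models that fit best does not work: if every model appears twice, this is model selection. Algorithm 1 instead keeps a leader $a$, a partner $b$, and a bound $\Delta$ on how much worse the leader may be than any model seen so far. The partner stays far enough from the leader for averaging to make up this deficit.

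> **Algorithm 1: One pass with two models**
>
> Let $\tau=\sigma\sqrt{2\ln(M^2/\delta)}$, $a=b=1$ and $\Delta=0$.
>
> For $j=2,\dots,M$, let $d=\|f_j-f_a\|$ and $\gamma=\|f_a-y\|^2-\|f_j-y\|^2$, and perform the first step that applies:
>
> 1. If $\gamma\ge10\tau d$, set $a\leftarrow j$ and $\Delta\leftarrow\max(0,\Delta-\gamma+2\tau d)$. If now $\Delta=0$, also set $b\leftarrow j$.
> 2. If $\gamma+2\tau d>\Delta$, set $b\leftarrow a$, $a\leftarrow j$ and $\Delta\leftarrow4\tau d$.
> 3. Otherwise discard $j$.
>
> Output $\hat f=(f_a+f_b)/2$.

**Theorem 1** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\frac1n\|\hat f-g\|^2\le\min_k\frac1n\|f_k-g\|^2+\frac{512\,\sigma^2}{n}\ln\frac{M^2}{\delta}.$$

Like the two-pass bound of [6], this has the optimal order and does not depend on the size of the models. Unlike GMA with a flat prior, the algorithm uses $\sigma$.

For $\nu<1$ we use the $Q$-aggregation criterion of [5]. Given a prior $q_j>0$ with $\sum_jq_j=1$, and parameters $0<\mu\le1/4$ and $\lambda\ge0$, define
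$$e_j=\frac{\|f_j-y\|^2+\lambda\ln(1/q_j)}{1-\mu},\qquad F(w)=\sum_jw_je_j-V(w).$$
Under a flat prior, $\lambda$ has no effect on the algorithms below. Ties are broken by a fixed rule.

> **Algorithm 2: One pass against mixtures**
>
> Store model 1 and let $\hat w$ put all its weight on it.
>
> For $j=2,\dots,M$: if $e_j<F(\hat w)+\|f_j-f_{\hat w}\|^2-\eta$, store $j$ and let $\hat w$ minimize $F$ over the stored models.
>
> Output $f_{\hat w}$.

**Theorem 2** *Let $1/2<\nu\le3/4$, $\mu=\frac45(\nu-\frac12)$ and $\eta>0$, and use the flat prior. Put $B=\max_j\|f_j-y\|$. Algorithm 2 stores at most $1+22B^4/\eta^2$ models. With probability at least $1-\delta$ it satisfies (1) with*
$$\varepsilon=\frac{20\,\sigma^2\ln(M/\delta)}{(\nu-1/2)\,n}+\frac{4\eta}{3n}.$$

When $B^2=O(n\sigma^2)$, the choice $\eta=\sigma^2$ keeps the optimal order of the remainder and stores $O(n^2)$ models, however large $M$ is. The restriction $\nu>1/2$ cannot be relaxed to any smaller constant.

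**Theorem 3** *Let $\nu=1/2-\zeta$ with $0<\zeta\le1/2$, and suppose that $n\ge C\zeta^{-4}\ln M$. For every one-pass procedure with $S\le c\zeta^6M$ bits, there are models with $\|f_j\|^2\le n$ and a vector $w$ such that, for $g=0$,*
$$\frac1n\|\hat f-g\|^2\ge\frac1n\|f_w-g\|^2+\frac\nu nV(w)+\frac{\zeta^3}6$$
*with probability at least $1/2$.*

Theorems 2 and 3 adapt two ideas of Agarwal and Sharathkumar [1]: a chain of nested optimal solutions, and a family of nearly orthogonal decoys.

Our main result concerns several passes. In Algorithm 3, every relevant model $j$ receives at stage $\ell$ a stand-in $a_\ell(j)$. This is an average of stored models on which the gradient of $F$ takes almost the same value as on $j$. A stand-in can mislead us only if the solution then moves in a direction where it differs from $f_j$. We correct it in that direction before the next pass. The squared discrepancies over all passes then add up to essentially one squared norm, and this gains a factor $p$ over the usual greedy analysis.

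> **Algorithm 3: Averaging in $p=L+2$ passes**
>
> Let $\kappa=20/(L+1)^2$.
>
> *Pass 1.* Store $j_0=\arg\min_je_j$. Translate the models and shift the numbers $e_j$ so that $f_{j_0}=0$ and $e_{j_0}=0$. This changes $F$ by a constant.
>
> *Pass 2.* Among the $j$ with $e_j\le(1-\kappa/2)\|f_j\|^2$, store one of largest norm. Call it $j_1$, and let $D=\|f_{j_1}\|$. If $D=0$, output model $j_0$.
>
> Let $\rho=4D/\kappa$ and $\eta=\kappa^3D^2/1280$. Call $j$ *relevant* if $\|f_j\|\le\rho$ and $e_j\le2\rho^2$. Let $w^0$ minimize $F$ over $\{j_0,j_1\}$, and put $m_0=f_{w^0}$ and $x_0(j)=0$.
>
> For $\ell=0,\dots,L-1$:
>
> 1. Make a pass. For each relevant $j$, let $s_\ell(j)=e_j-\|f_j-m_\ell\|^2$, and open the list with key $(\ell,\,x_\ell(j),\,\lfloor s_\ell(j)/\eta\rfloor)$, which is initially empty. Append copies of $j$ to it as long as no nonempty prefix of the list has an average $a$ with
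> $$\|f_j-a\|^2\le\|f_j-x_\ell(j)\|^2+\eta.$$
> Let $a_\ell(j)$ denote the average of the shortest such prefix.
> 2. Let $w^{\ell+1}$ minimize $F$ over all models stored so far. Put $m_{\ell+1}=f_{w^{\ell+1}}$, and let $u_\ell$ be the unit vector along $m_{\ell+1}-m_\ell$ (any unit vector if this is zero).
> 3. Define $d_\ell(j)=\langle u_\ell,f_j-a_\ell(j)\rangle$ and
> $$x_{\ell+1}(j)=a_\ell(j)+\sqrt\eta\,\lfloor d_\ell(j)/\sqrt\eta\rfloor\,u_\ell.$$
>
> Output the weights $\hat w=w^L$.

The vectors $x_\ell(j)$ are not stored for each $j$. When model $j$ is read, they are recomputed from $f_j$, $e_j$ and the lists of the earlier stages.

**Theorem 4** *Let $p\ge8$. Algorithm 3 stores at most $p^{Cp}$ models, counted with repetitions, and always satisfies*
$$F(\hat w)\le F(w)+\frac{20}{(p-1)^2}V(w)\qquad\text{for all }w.\tag{2}$$
*If $\lambda\ge8\sigma^2/\mu$, then with probability at least $1-\delta$, for all $w$,*
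$$\frac1n\|\hat f-g\|^2\le\frac1n\|f_w-g\|^2+\Big[\frac{20}{(p-1)^2}+\frac{5\mu}4\Big]\frac{V(w)}n+\frac{2\lambda}n\sum_kw_k\ln\frac1{\delta q_k}.$$

With $\mu$ of order $\nu$, this gives the limiting bound of Theorem 3 in [6], up to constants, after $O(1/\sqrt\nu)$ passes. Neither the memory nor (2) depends on $M$, on $n$ or on the size of the models.

The correction in step 3 is a Kaczmarz projection, used in an energy argument like that of [7]. Bounding an error by a product of two increments is an idea from optimistic online learning [14]. The next theorem shows that the resulting order is optimal.

**Theorem 5** *Let $p\ge1$ and $n\ge Cp^4\ln M$. For every $p$-pass procedure with $S\le cM^{1/p}/p^2$ bits, there are models with $\|f_j\|^2\le n$, whose convex hull contains $g=0$, such that*
$$\frac1n\|\hat f-g\|^2\ge\frac1{240\,p^2}$$
*with probability at least $1/2$.*

Here $V(w)\le n$ for every $w$, so (1) requires $\nu+\varepsilon\ge1/(240p^2)$. Conversely, for such models and such $n$, with $\sigma\le1$ and $\delta$ fixed, Theorem 4 with $\mu=1/p^2$ gives regret $O(1/p^2)$ against the convex hull.

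The lower bounds do apply to our algorithms. The hard models come from a fixed set of at most $M^2$ vectors, and the states of Algorithms 2 and 3 are determined by which models were stored and when. On these examples each stored model therefore costs $O(\ln M)$ bits.

## 3 Examples

We illustrate the results with explicit families of models in place of simulations. Throughout, $g=0$.

For orthogonal models with $\|f_j\|^2=n$, an average of $p$ models has mean squared error at least $1/p$, while the uniform average has error $1/M$. Thus no method that adds one model per pass, GMA included, can match Theorem 4.

The next two families are hard for every procedure with small memory. Each contains one *special* model, and $\omega$ denotes the weight placed on it. We show here that a small $\omega$ forces a large error, and in Appendix A.4 that $\omega$ is small.

We use the following fact. If $n\ge C\alpha^{-2}\ln M$, then $\mathbb R^{n-1}$ contains $M^2$ unit vectors whose pairwise inner products are at most $\alpha$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

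## 4 Illustration of Theorem 3

Let $\alpha=\zeta^2/16$, $N_2=\lceil64/\zeta^2\rceil$ and $N_1=\lfloor(M-1)/N_2\rfloor$. Take nearly orthogonal vectors $b_{i,k}$ as above, for $i\le N_1$ and $k\in\mathbb Z_{N_2}$, and a unit vector $u$ orthogonal to all of them. Choose shifts $\pi(i)\in\mathbb Z_{N_2}$ and an index $z\le N_1$.

The first part of the list holds $(1+\zeta)u+\sqrt\zeta\,b_{i,k-\pi(i)}$ in position $(i,k)$. The remaining positions hold
$$\theta=u-\sqrt\zeta\,b_{z,0}.$$
The special model is the one in position $(z,\pi(z))$. Its usefulness becomes visible only after it has gone by.

We have $\|\theta\|^2=1+\zeta$. The special model has inner product $1$ with $\theta$, and every other model has inner product at least $1+\zeta-\zeta\alpha$. If $\omega\le\zeta^2/16$, then
$$\|\hat f\|^2\ge2\langle\theta,\hat f\rangle-\|\theta\|^2\ge1+\zeta-2\zeta(\alpha+\omega)\ge1+\zeta-\zeta^3/4.$$

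Let $w$ put weight $\beta=\zeta/2$ on the special model and the rest on $\theta$. The special model minus $\theta$ has squared norm $\zeta(4+\zeta)$, and its inner product with $\theta$ is $-\zeta$. Hence
$$\|f_w\|^2+\nu V(w)\le1+\zeta-\beta\zeta\,[\,2-(\nu+\beta)(4+\zeta)\,]\le1+\zeta-3\zeta^3/4.$$
All squared norms are below $3$. After multiplying the models by $\sqrt{n/3}$, the inequality of Theorem 3 holds whenever $\omega\le\zeta^2/16$.

## 5 Illustration of Theorem 5

Let $T=2p$ and $N=\lfloor(M/2)^{1/p}\rfloor$, and consider the complete $N$-ary tree of depth $T$. It has at most $M^2$ nodes. Attach nearly orthogonal unit vectors $b_v$ to the nodes, with
$$\alpha=\frac1{4(T+1)(2T+1)}.$$
For a leaf $z$, let $h_z$ be the sum of the $b_v$ along the path from the root to $z$. Then $\|h_z\|^2\le2(T+1)$.

Each internal node has a pointer to one of its children. The root has depth $0$. The list has two parts.

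- The first consists of the $N^p$ vectors $h_z$ whose paths follow the pointers at all odd depths. Its first vector is repeated as needed to bring the total length to $M$.
- The second consists of the $N^p$ vectors $-h_z$ whose paths follow the pointers at all even depths.

Let $v_0,\dots,v_T$ be the path that follows every pointer. Both $h_{v_T}$ and $-h_{v_T}$ are in the list, so the convex hull contains $0$. The special model is $-h_{v_T}$. Define
$$\theta=b_{v_0}+2\sum_{t=1}^T(-1)^tb_{v_t},\qquad\text{so that}\qquad\|\theta\|^2\le4T+2.$$

If the path to $z$ shares exactly the nodes $v_0,\dots,v_t$ with this path, then $\langle\theta,h_z\rangle$ is within $\alpha(2T+1)(T+1)=1/4$ of $(-1)^t$. In the first part $t$ is always even. In the second part $t$ is odd, except for the special model. Therefore
$$\langle\theta,\hat f\rangle\ge\tfrac34(1-\omega)-\tfrac54\omega.$$
If $\omega\le1/8$, this gives $\|\hat f\|^2\ge1/(16T+8)$. After multiplying the models by $\sqrt{n/(2T+2)}$, we obtain
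$$\frac1n\|\hat f\|^2\ge\frac1{16(4p+1)(2p+1)}\ge\frac1{240p^2}.$$

## 6 Conclusion

With memory that does not grow with the number of models, one pass reaches every variance coefficient above $1/2$ and none below it. With $p$ passes the best coefficient has order $1/p^2$, which improves on the order $1/p$ of GMA. Against the best single model, one pass and two stored models are enough.

We have not optimized the constants. The memory bound of Algorithm 3 is useful when $p\ln p$ is small compared with $\ln M$, which is also the range of Theorem 5. We do not know whether (2) can be achieved with memory polynomial in $p$.

## A Proofs

By the Gaussian tail bound and a union bound, the following event from [6] has probability at least $1-\delta$:
$$E=\Big\{\forall j,k:\ \langle\xi,f_j-f_k\rangle\le\sigma\|f_j-f_k\|\sqrt{2\ln(1/(\delta q_jq_k))}\Big\}.$$

Let $\Phi$ be a linear function of $w$ minus $\alpha V(w)$, where $\alpha\ge0$. Expanding the squares gives
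$$\Phi((1-t)w+tw')=(1-t)\Phi(w)+t\Phi(w')-\alpha t(1-t)\|f_w-f_{w'}\|^2.\tag{3}$$
If $w$ minimizes $\Phi$ over a convex set containing $w'$, then letting $t\downarrow0$ yields
$$\Phi(w')\ge\Phi(w)+\alpha\|f_w-f_{w'}\|^2.\tag{4}$$

The following variant of Theorem 4.1 in [5] converts optimization bounds into regret bounds.

**Proposition 1** *Let $0\le\kappa\le1/2$, $\eta\ge0$ and $\lambda\ge8\sigma^2/\mu$. Suppose that $F(\hat w)\le F(w)+\kappa V(w)+\eta$ for all $w$. Then on $E$, for all $w$,*
$$\|\hat f-g\|^2\le\|f_w-g\|^2+\Big(\kappa+\frac{5\mu}4\Big)V(w)+2\lambda\sum_kw_k\ln\frac1{\delta q_k}+\frac{4\eta}3.$$

*Proof.* Put $H(w)=\sum_jw_j\ln(1/q_j)$, $d=\|\hat f-f_w\|$ and
$$Q(w)=(1-\mu)F(w)=\|f_w-y\|^2+\mu V(w)+\lambda H(w).$$
The hypothesis remains true with $Q$ in place of $F$. Apply it at $(1-\mu)w+\mu\hat w$, and use (3) for $Q+\kappa V$. Rearranging gives
$$Q(\hat w)\le Q(w)+\kappa V(w)+\frac{\mu\kappa V(\hat w)+\eta}{1-\mu}-\mu(1-\mu-\kappa)d^2.$$
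Since $\mu\le1/4$ and $\kappa\le1/2$,
$$\|\hat f-y\|^2-\|f_w-y\|^2\le(\kappa+\mu)V(w)-\frac\mu3V(\hat w)-\frac\mu4d^2+\lambda\big(H(w)-H(\hat w)\big)+\frac{4\eta}3.$$
On $E$ we have $2\langle\xi,f_j-f_k\rangle\le\frac\mu4\|f_j-f_k\|^2+\lambda\ln\frac1{\delta q_jq_k}$. Averaging with weights $\hat w_jw_k$ gives
$$2\langle\xi,\hat f-f_w\rangle\le\frac\mu4\big(V(\hat w)+V(w)+d^2\big)+\lambda\big(H(\hat w)+H(w)+\ln(1/\delta)\big).$$
The left sides of the last two displays add up to $\|\hat f-g\|^2-\|f_w-g\|^2$, and the claim follows. ∎

### A.1 Proof of Theorem 1

Write $\hat r_j=\|f_j-y\|^2$ and $r_j=\|f_j-g\|^2$. We first show that, for every model $k$ read so far,
$$\hat r_a-\hat r_k+2\tau\|f_a-f_k\|\le\Delta.\tag{5}$$
This holds initially. When the leader moves to $j$, the left side is zero for $k=j$, and for earlier $k$ it increases by at most $2\tau d-\gamma$. Step 1 therefore preserves (5). Step 2 does too, because its condition gives $\Delta+2\tau d-\gamma<4\tau d$. In step 3, the only new inequality is $\gamma+2\tau d\le\Delta$, which holds because step 2 did not apply.

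Let $D=\|f_a-f_b\|$ at the end. We claim that
$$\Delta+\tfrac12(\hat r_b-\hat r_a)\le15\tau D.\tag{6}$$
If $\Delta=0$, then $a=b$ and (6) holds. Suppose that $\Delta>0$. Only step 2 can increase $\Delta$. Consider its last occurrence, and let $d_0$ be the value of $d$ at that time. Since then $\Delta$ has stayed positive and $b$ has not changed.

Let $G$ be the sum of $\gamma$ over the later occurrences of step 1. In these the leader travels a total distance of at most $G/(10\tau)$. Hence
$$0<\Delta\le4\tau d_0-0.8G,\qquad \hat r_b-\hat r_a\le10\tau d_0+G,\qquad D\ge d_0-\frac G{10\tau}.$$
The first inequality gives $G<5\tau d_0$. The left side of (6) is therefore at most
$$9\tau d_0-0.3G\le15\tau d_0-1.5G\le15\tau D.$$

On $E$ with the flat prior, $r_j-r_k\le\hat r_j-\hat r_k+2\tau\|f_j-f_k\|$ for all $j,k$. By (5) and (6), for every $k$,
$$\|\hat f-g\|^2=r_a+\frac{r_b-r_a}2-\frac{D^2}4\le r_k+16\tau D-\frac{D^2}4\le r_k+256\tau^2.\qquad∎$$

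### A.2 Proof of Theorem 2

Let $w^{(j)}$ be the weights just after model $j$ is processed. Then
$$e_j\ge F(w^{(j)})+\|f_j-f_{w^{(j)}}\|^2-\eta.$$
This follows from the test if $j$ was discarded, and from (4) if it was stored. Also by (4),
$$F(w^{(j)})\ge F(\hat w)+\|f_{w^{(j)}}-\hat f\|^2.$$
Together these give $e_j\ge F(\hat w)+\frac12\|f_j-\hat f\|^2-\eta$. Average over $j$ with weights $w$, and use $\sum_jw_j\|f_j-\hat f\|^2\ge V(w)$. The result is
$$F(\hat w)\le F(w)+\tfrac12V(w)+\eta.$$
Proposition 1 with $\kappa=1/2$ and $\lambda=8\sigma^2/\mu$ gives the regret bound.

Under the flat prior, $F$ takes values in an interval of length $4B^2/3$. When $j$ is stored, (3) shows that moving weight $t$ onto it lowers $F$ by at least $t\eta-4t^2B^2$. If $\eta>8B^2$, the choice $t=1$ shows that this never happens. Otherwise $t=\eta/(8B^2)$ shows that each insertion lowers $F$ by at least $\eta^2/(16B^2)$. There are thus at most $22B^4/\eta^2$ insertions. ∎

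### A.3 Proof of Theorem 4

It suffices to prove the memory bound and (2), since the regret bound then follows from Proposition 1 with no additive error. We use the coordinates of Algorithm 3, in which $e_j\ge0$ for all $j$. Note that $L\ge6$ and $\kappa<1/2$.

Let $w^*$ minimize $F+\kappa V$, with value $G^*$, and put $m^*=f_{w^*}$ and $V^*=V(w^*)$. We must show that $F(\hat w)\le G^*$.

**The support of $w^*$ is relevant.** By (4), every $j$ satisfies
$$e_j\ge G^*+(1-\kappa)\|f_j-m^*\|^2.$$
The two sides have the same $w^*$-average, so equality holds on the support of $w^*$. The case $j=j_0$ gives $G^*\le-(1-\kappa)\|m^*\|^2$, while $e_j\ge0$ gives $G^*\ge-(1-\kappa)V^*$. Consequently
$$\sum_jw_j^*\|f_j\|^2=V^*+\|m^*\|^2\le2V^*,\tag{7}$$
and on the support,
$$e_j\le(1-\kappa)\big(\|f_j\|^2-2\langle f_j,m^*\rangle\big).\tag{8}$$

Some $j$ in the support has $\langle f_j,m^*\rangle\ge\|m^*\|^2$. By (8) it is a candidate in pass 2, so $\|m^*\|\le\|f_j\|\le D$. A member of the support with $\|f_j\|>D$ is not a candidate, so (8) gives $\frac\kappa2\|f_j\|^2<2D\|f_j\|$. Thus $\|f_j\|\le4D/\kappa$ on the whole support.

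If $D=0$, it follows that $V^*=0$ and $G^*\ge0$, and model $j_0$ satisfies (2). Assume from now on that $D>0$. Then (8) gives $e_j\le\rho^2+2\rho D\le2\rho^2$, so every model in the support is relevant.

**The discrepancies are summable.** For a relevant $j$, the choice of $a_\ell(j)$ and the rounding in step 3 give
$$\|f_j-x_{\ell+1}(j)\|^2\le\|f_j-a_\ell(j)\|^2-d_\ell(j)^2+\eta\le\|f_j-x_\ell(j)\|^2-d_\ell(j)^2+2\eta.$$
Since $2L\eta\le\rho^2$, we have $\|f_j-x_\ell(j)\|^2\le2\rho^2$ at every stage. Put $v_\ell=\sum_jw_j^*d_\ell(j)^2$. Summing over the stages and using (7),
$$\sum_{\ell<L}v_\ell\le2V^*+2L\eta.\tag{9}$$

**The memory is bounded.** Consider a list whose key contains the vector $x$. Let $z_t$ be the average of its first $t$ entries minus $x$, and let $f$ be its next entry minus $x$. That entry was appended because $\|f-z_t\|^2>\|f\|^2+\eta$, that is, $2\langle f,z_t\rangle<\|z_t\|^2-\eta$. As $(t+1)z_{t+1}=tz_t+f$ and $\|f\|^2\le2\rho^2$,
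$$(t+1)\|z_{t+1}\|^2\le t\|z_t\|^2+\frac{2\rho^2-t\eta}{t+1}.$$
This also holds for $t=0$, with $z_0=0$. If the list reaches length $N$, summation gives
$$N\eta\le(2\rho^2+\eta)\sum_{t=1}^N\frac1t\le6\rho^2\sqrt N.$$
So the appending always stops, and $N\le36K^2$, where $K=\rho^2/\eta=O(L^{10})$.

For relevant models, $s_\ell(j)\in[-4\rho^2,2\rho^2]$ and $|d_\ell(j)|\le2\rho$. Each value of $x_\ell$ therefore gives $O(K)$ lists. Each list has $O(K^2)$ prefixes, and each prefix gives $O(\sqrt K)$ values of $x_{\ell+1}$. As $x_0$ takes one value, the total length of all lists is $K^{O(L)}\le p^{Cp}$.

**Progress in one stage.** Put $\Gamma_\ell=F(w^\ell)-F(w^*)$, which is nonincreasing in $\ell$. By (4), every model $i$ stored by the end of stage $\ell$ has $s_{\ell+1}(i)\ge F(w^{\ell+1})$. On the other hand,
$$\sum_jw^*_js_{\ell+1}(j)=F(w^*)-\|m^*-m_{\ell+1}\|^2\le F(w^*).$$
Let $\operatorname{av}_j$ denote the average over the entries $i$ of the prefix that defines $a_\ell(j)$. Then
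$$\Gamma_{\ell+1}\le\sum_jw_j^*\big[\operatorname{av}_js_{\ell+1}(i)-s_{\ell+1}(j)\big].$$
These entries have the same key as $j$, so $s_\ell(i)-s_\ell(j)\le\eta$. Moreover, $s_{\ell+1}(i)-s_\ell(i)$ equals $2\langle f_i,m_{\ell+1}-m_\ell\rangle$ plus a term that does not depend on $i$. Hence
$$\Gamma_{\ell+1}\le\eta-2\|m_{\ell+1}-m_\ell\|\sum_jw_j^*d_\ell(j)\le\eta+2\sqrt{(\Gamma_\ell-\Gamma_{\ell+1})\,v_\ell}.\tag{10}$$
The last step uses the Cauchy–Schwarz inequality and the bound $\|m_{\ell+1}-m_\ell\|^2\le\Gamma_\ell-\Gamma_{\ell+1}$ from (4).

**Solving the recursion.** We claim that
$$\Gamma_L\le\frac{19V^*}{(L+1)^2}+4\eta.\tag{11}$$
Put $k_\ell=\Gamma_\ell-\eta$. We may assume that $k_L>0$, so that all $k_\ell$ are positive. Let $c_\ell=(\ell+1)/3$, which satisfies $c_{\ell+1}^2\le c_\ell^2+c_\ell$. From (10) we get $c_\ell k_{\ell+1}\le c_\ell^2(k_\ell-k_{\ell+1})+v_\ell$, and therefore
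$$c_{\ell+1}^2k_{\ell+1}\le c_\ell^2k_\ell+v_\ell.$$
Since $F(w^0)\le0$ and $F(w^*)\ge-V^*$, we have $k_0\le V^*$. Summing and using (9) gives $(L+1)^2k_L\le19V^*+18L\eta$. This implies (11) because $L\ge6$.

It remains to remove $\eta$. If $V^*>\kappa^2D^2/16$, then $4\eta\le\kappa V^*/20=V^*/(L+1)^2$. In this case (11) gives $F(\hat w)\le F(w^*)+\kappa V^*=G^*$.

Otherwise, put weight $\kappa/4$ on $j_1$ and the rest on $j_0$. By the definition of $j_1$, this mixture has $F\le-\kappa^2D^2/16$. Both models are stored, so $F(\hat w)\le-\kappa^2D^2/16\le-V^*\le G^*$. ∎

### A.4 Proofs of Theorem 3 and Theorem 5

We use the round elimination argument of [12, 15], which was applied to streaming algorithms in [9].

Consider a tree of depth $T$ in which each node of depth $t-1$ has $N_t$ children. Each internal node has an independent, uniformly random pointer to one of its children. Alice holds the pointers at odd depths, and Bob holds those at even depths, including the root. They may share random numbers. They alternately send $T-1$ messages of $S$ bits, starting with Alice. The player whose turn comes next then guesses the last pointer on the path that follows all pointers from the root.

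**Proposition 2** *The guess is correct with probability at most $1/N_T+\sum_{t<T}\sqrt{S/N_t}$.*

*Proof.* For $T=1$, Alice guesses a pointer about which she knows nothing. Let $T>1$. By averaging, we may assume that the protocol is deterministic.

Write Alice's input as $X=(X^1,\dots,X^{N_1})$, with one component for each subtree of the root. Let $\Pi$ be her first message and $z$ the root pointer. The components are independent, so their mutual informations with $\Pi$ satisfy
$$\sum_iI(\Pi;X^i)\le I(\Pi;X)\le S\ln2.$$
Also, $z$ is uniform and independent of $X$. By Pinsker's inequality, the law of $(\Pi,z,X^z)$ is within total variation $\sqrt{S/N_1}$ of the law in which $X^z$ is replaced by an independent uniform copy.

Now take an instance of depth $T-1$ in which Alice holds the root and Bob speaks first. The players draw $(\Pi,z)$ from their shared random numbers and place the instance in subtree $z$. Alice draws the rest of $X$ from its conditional law given $\Pi$ and $X^z$, arbitrarily if this is undefined. Bob draws his other subtrees uniformly. They run the original protocol from its second message.

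Given $(\Pi,z,X^z)$, all other variables have their original conditional law. The success probability therefore falls by at most $\sqrt{S/N_1}$, and induction on $T$ completes the proof. ∎

In both examples, the first part of the list depends only on Alice's pointers and the second only on Bob's. In Section 4 the tree has depth $T=2$, with root pointer $z$ and second-level pointers $\pi(i)$. Since $g=0$, the observation $y$ is independent of the pointers and can be treated as shared randomness.

The players simulate $p$ passes by exchanging the memory contents $2p-1=T-1$ times. Bob then draws a position at random according to the output weights. If it is the position of the special model, he can read off the last pointer. Thus $\mathbb E\,\omega$ is at most the bound in Proposition 2.

For Theorem 3, the condition $1\le S\le c\zeta^6M$ with $c$ small enough gives
$$\mathbb E\,\omega\le1/N_2+\sqrt{S/N_1}\le\zeta^2/32.$$
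For Theorem 5, we have $N\ge M^{1/p}/4$, and the condition $1\le S\le cM^{1/p}/p^2$ with $c$ small enough gives
$$\mathbb E\,\omega\le1/N+2p\sqrt{S/N}\le1/16.$$

In each case, some fixed choice of the pointers satisfies the same bound on $\mathbb E\,\omega$. For that choice, Markov's inequality shows that with probability at least $1/2$ we have $\omega\le\zeta^2/16$ in the first case and $\omega\le1/8$ in the second. The computations of Sections 4 and 5 then give the two theorems. ∎
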